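\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Sharp allocation thresholds for exact confidence intervals in randomized experiments with binary outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a completely randomized experiment with binary outcomes, inverting two-sided permutation tests of the difference in means gives an exact confidence interval for the average causal effect. Aronow, Chang, and Lopatto compute this interval by binary search when the arms are equal, and they handle missing outcomes by evaluating it at two extreme imputations. We determine the largest allocation ratio up to which each idea works.

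The missing-data interval was stated to be exact for all designs. We prove that it is exact, for every sample size, level, and missingness mechanism, when neither arm is more than twice as large as the other. The constant two is optimal. For each $\alpha\in[0.003,1)$, coverage falls below $1-\alpha$ in designs whose allocation ratios are dense in $(2,\infty)$, although it never falls below $1-2\alpha$. For binary search the threshold is one: at the same levels, the set of accepted effects has gaps in designs whose ratios are dense in $(1,\infty)$. We also give a data set on which the $95\%$ interval of Li and Ding differs from that of Rigdon and Hudgens, settling whether the two always agree.
\end{abstract}

\section{Introduction}

Many experiments with a binary outcome assign more subjects to one arm than to the other. A clinical trial may enroll two patients on a new drug for each patient on placebo, and an online experiment may keep only a small holdout group. Exact confidence intervals are defined for all such designs, but the structural facts that make them convenient to use are best understood for equal arms. This article asks how far those facts extend. We first describe the setting and the existing methods, and then state our results.

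\subsection{Statistical Background}

There are $n$ subjects, and subject $i$ has fixed potential outcomes $\bs y_i=(y_i(1),y_i(0))\in\{0,1\}^2$. A uniformly random set of $m$ subjects is treated, and the other $k=n-m$ are controls, where $m,k\ge1$. We write $Z_i$ for the treatment indicator and $Y_i=y_i(Z_i)$ for the realized outcome. The estimand and its usual estimator are
\[
\tau(\bs y)=\frac1n\sum_{i=1}^n\big(y_i(1)-y_i(0)\big),\qquad
T=\frac1m\sum_{i=1}^n Z_iY_i-\frac1k\sum_{i=1}^n(1-Z_i)Y_i .
\]
An interval is \emph{exact} if it covers $\tau(\bs y)$ with probability at least $1-\alpha$ for every $\bs y$. The \emph{allocation ratio} is $\max(m/k,k/m)$.

\subsection{Permutation Intervals}

Rigdon and Hudgens \cite{RH} test every table of potential outcomes that agrees with the data, using the statistic $|T-\tau|$. The effects of the accepted tables form a set $\mathcal K_\alpha$, whose convex hull $\mathcal I_\alpha$ is an exact interval. Three shortcuts have been built on this construction.

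First, Li and Ding \cite{LD} gave an algorithm that uses $O(n^2)$ tests and returns an interval containing $\mathcal I_\alpha$. They proved equality for equal arms and observed it in all their computations with unequal arms. As Aronow, Chang, and Lopatto \cite{ACL} point out, equality in general was left open.

Second, for equal arms $\mathcal K_\alpha$ has no gaps \cite[Theorem A.4]{LD}, so its endpoints can be located by binary search. This underlies the $O(n\log n)$-test algorithm of \cite{ACL}. Zhang \cite{Zhang} uses the analogous property of balanced Bernoulli and matched-pairs designs. Binary search is abandoned for unequal arms in \cite[Section 5]{ACL} because gaps might occur, but no example is given.

Third, \cite[Section 6]{ACL} treats missing outcomes with no assumption on why they are missing. In the spirit of worst-case bounds \cite{HM}, the upper limit is computed from the imputation most favorable to treatment, and the lower limit from the least favorable one. Proposition 6.2 of \cite{ACL} states that the resulting interval $\mathcal I^\circ_\alpha$ is exact for every design. Its proof has a gap, which we describe in Section~\ref{s:previous}. Later design-based work on missing outcomes, such as \cite{HZF,CY}, restricts the missingness mechanism or changes the estimand.

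\subsection{Main Results}

Our main result is that the missing-data interval has a sharp threshold at the allocation ratio $2:1$. Up to this ratio, the confidence limits that define $\mathcal I_\alpha^\circ$ are monotone in the data, for all $n$ and $\alpha$, and so $\mathcal I^\circ_\alpha$ is exact (Theorem~\ref{t:monotone} and Corollary~\ref{c:exact}). A coupling suffices for equal arms. For unequal arms the coupling loses part of one tail, and we recover the loss by a counting argument.

Beyond $2:1$ the statement is false. For each $\alpha\in[0.003,1)$, undercoverage occurs for a dense set of ratios in $(2,\infty)$ (Theorem~\ref{t:fail}). It is enough to delete the outcome of one treated subject chosen at random. With $751$ treated subjects and $250$ controls, the $95\%$ interval can have coverage below $94.6\%$. The shortfalls we exhibit are small, and coverage is always at least $1-2\alpha$.

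The other two shortcuts also fail for unequal arms. At the same levels, $\mathcal K_\alpha$ has gaps for a dense set of ratios in $(1,\infty)$ (Theorem~\ref{t:gap}). And for one experiment with $640$ subjects, the $95\%$ Li--Ding interval extends at least $17$ grid points past $\mathcal I_\alpha$ (Proposition~\ref{p:LD}).

Two-sided tests for discrete distributions are known to have nonmonotone $p$-values \cite{VH,Fay,TZ}, and our counterexamples start from this phenomenon. It does not by itself give a counterexample here. An effect is rejected only if \emph{every} table with that effect is rejected, so we must show that no other table fills the dip in the $p$-value.

\subsection{Outline}

Section~\ref{s:prelim} fixes notation and recalls the earlier methods. Section~\ref{s:missing} concerns missing data, Section~\ref{s:search} concerns the search algorithms, and Section~\ref{s:open} lists open problems. Appendix~\ref{a:positive} proves the positive results, Appendix~\ref{a:negative} proves the general counterexamples, and Appendix~\ref{a:examples} verifies the numerical ones.

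\section{Preliminaries}\label{s:prelim}

\subsection{Notation}

We follow the notation of \cite{ACL}. A \emph{table} $\bs w$ gives each subject a \emph{type} $(w_i(1),w_i(0))$, and $\bs v=(v_{11},v_{10},v_{01},v_{00})$ counts the types. The data are summarized by $\bs n=(n_{11},n_{10},n_{01},n_{00})$, where $n_{zy}=\#\{i:Z_i=z,\,Y_i=y\}$. A table is \emph{possible} if $w_i(Z_i)=Y_i$ for all $i$, and a count vector is possible if it comes from a possible table. Let $T(\bs w,\tilde{\bs Z})$ be the estimator under $\bs w$ and a fresh assignment $\tilde{\bs Z}$. We call $\bs w$ \emph{accepted} if
\[
p(\bs w)=\P\big(|T(\bs w,\tilde{\bs Z})-\tau(\bs w)|\ge|T-\tau(\bs w)|\big)\ge\alpha .
\]
This probability depends only on $\bs v$ and $\bs n$. It is always evaluated exactly, without Monte Carlo error.

The set $\mathcal K_\alpha$ consists of the values $\tau(\bs w)$ of the possible accepted tables. Its minimum and maximum are $L_\alpha$ and $U_\alpha$, read as $+\infty$ and $-\infty$ if it is empty. We put
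\[
\bar L_\alpha=\min(L_\alpha,T),\qquad \bar U_\alpha=\max(U_\alpha,T).
\]

We use two forms of the test statistic. Let $\rho=k/n$. Give subject $i$ the \emph{score} $kw_i(1)+mw_i(0)$, and let $\Sigma(S)$ be the total score of a set $S$. If $S$ is the control group of $\tilde{\bs Z}$, then
\begin{equation}\label{e:score}
mk\big(\tau(\bs w)-T(\bs w,\tilde{\bs Z})\big)=\Sigma(S)-\mu,\qquad \mu=\rho\,\Sigma(\{1,\dots,n\}).
\end{equation}
For the second form, set
\[
\kappa=k/m,\qquad a=v_{11}+v_{10},\qquad b=v_{00}+v_{10},\qquad s=a+b=n\big(1+\tau(\bs w)\big).
\]
Under $\tilde{\bs Z}$, let $X\le a$ count the treated subjects with $w_i(1)=1$, and let $N\le b$ count the controls with $w_i(0)=0$. Then $H=N+\kappa X$ equals $k(1+T(\bs w,\tilde{\bs Z}))$ and has mean $\rho s$. Hence
\begin{equation}\label{e:H}
p(\bs w)=\P\big(|H-\rho s|\ge|H_0-\rho s|\big),\qquad H_0=n_{00}+\kappa n_{11}.
\end{equation}

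\subsection{Previous Work}\label{s:previous}

\subsubsection{Li and Ding}

We label the arms so that $k\le m$, which reverses the convention of \cite{LD}. The following is a form of \cite[Lemma A.3]{LD}.

\begin{lem}\label{l:LD}
Let $k\le m$ and let $\bs w$ be possible. Obtain $\bs w'$ by changing $w_j(1)$ for one control $j$, and suppose that $\tau(\bs w')$ lies between $T$ and $\tau(\bs w)$. Then $\bs w'$ is possible and $p(\bs w')\ge p(\bs w)$.

In particular, let $\tau_0\in n^{-1}\mathbb Z$ satisfy $T\le\tau_0\le U_\alpha$. Then some possible accepted table has either $\tau=\tau_0$, or $\tau>\tau_0$ and $a=n_{11}$.
\end{lem}

\begin{proof}
The centered statistic changes by $|\tilde Z_j/m-1/n|\le1/n$, while $|T-\tau|$ falls by $1/n$. For the last claim, lower the entries $w_j(1)$ of controls one at a time, until $\tau=\tau_0$ or all of them are zero.
\end{proof}

The Li--Ding algorithm treats the tables with $\tau\ge T$ as follows. For each $(v_{11},v_{10})$, it finds the least $v_{01}$ that gives an accepted count vector with $\tau\ge T$, whether or not that vector is possible. It then keeps every possible count vector with $\tau\ge T$ that has the same $(v_{11},v_{10})$ and at least this value of $v_{01}$. Tables with $\tau\le T$ are treated symmetrically, and the output is the convex hull of the effects kept.

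\subsubsection{Aronow, Chang, and Lopatto}

Suppose that the outcomes of some subjects are hidden. The hidden set may depend in any way on $\bs y$, $\bs Z$, and further randomness. Let $\bs Y^{(+)}$ impute $1$ for the hidden treated outcomes and $0$ for the hidden control outcomes, and let $\bs Y^{(-)}$ do the opposite. The interval of \cite{ACL} is
\[
\mathcal I_\alpha^\circ=\big[\bar L_\alpha(\bs Y^{(-)}),\ \bar U_\alpha(\bs Y^{(+)})\big].
\]
The proof of \cite[Proposition 6.2]{ACL} uses that a table with $\tau(\bs w)>\bar U_\alpha(\bs Y^{(+)})$ is rejected by the data $\bs Y^{(+)}$. The definition of $U_\alpha$ guarantees this only for count vectors that are possible given $\bs Y^{(+)}$. The true count vector need not be one of them.

\section{Missing Data}\label{s:missing}

The property that closes this gap is monotonicity of the limits in the data. We regard them as functions of $(n_{11},n_{00})$, with $m$ and $k$ fixed. Proofs of the next three statements are in Appendix~\ref{a:positive}.

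\begin{thm}\label{t:monotone}
Let $\alpha\in(0,1)$. If $m\le2k$, then $\bar L_\alpha$ and $\bar U_\alpha$ are nondecreasing in $n_{11}$. If $k\le2m$, they are nondecreasing in $n_{00}$.
\end{thm}

\begin{cor}\label{c:exact}
If the allocation ratio is at most $2$, then $\P(\tau(\bs y)\in\mathcal I^\circ_\alpha)\ge1-\alpha$ for every $\alpha\in(0,1)$, every $\bs y$, and every missingness mechanism.
\end{cor}

For larger ratios a weaker guarantee remains.

\begin{prop}\label{p:2alpha}
For every design, $\alpha\in(0,1)$, $\bs y$, and missingness mechanism, we have $\P(\tau(\bs y)\in\mathcal I^\circ_\alpha)\ge1-2\alpha$.
\end{prop}

The next theorem, proved in Appendix~\ref{a:negative}, shows that the constant $2$ in Theorem~\ref{t:monotone} and Corollary~\ref{c:exact} cannot be increased.

\begin{thm}\label{t:fail}
Let $\alpha\in[0.003,1)$, and let $J\subset(2,\infty)$ be a nonempty open interval. There are a design with $m/k\in J$ and a table $\bs y$ with the following property. If exactly one outcome is hidden, and it belongs to a treated subject chosen by any rule, then
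\[
\P\big(\tau(\bs y)\in\mathcal I^\circ_\alpha\big)<1-\alpha .
\]
\end{thm}

Informally, the threshold can be read from \eqref{e:H}. When $a=0$, the statistic $H$ is an integer, and the $p$-value gains from having an atom at the edge of each tail. Imputing one treated outcome as $1$ makes such a table impossible. In exchange, it moves each tail inward by $\kappa$. The total movement $2\kappa$ makes up a full lattice step exactly when $m\le2k$.

\begin{prop}\label{p:example}
Let $m=751$, $k=250$, and $\alpha=0.05$. Suppose that $14$ subjects have type $(0,0)$ and the rest have type $(0,1)$. If exactly one outcome is hidden and it belongs to a treated subject, then $\P(\tau(\bs y)\in\mathcal I^\circ_\alpha)<0.946$.
\end{prop}

\begin{remark}
Theorem~\ref{t:monotone} also gives an exact procedure for every design, since the limits are always monotone in the outcomes of the smaller arm. Impute that arm in the extreme way, and optimize each limit over the number of ones imputed in the larger arm. If the larger arm has $r$ hidden outcomes, this takes $r+1$ evaluations per limit.
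\end{remark}

\section{Search Algorithms}\label{s:search}

We say that $\mathcal K_\alpha$ has a \emph{gap} if it omits a point of $n^{-1}\mathbb Z\cap[L_\alpha,U_\alpha]$. The binary search in \cite{ACL} relies on the absence of gaps. This property does not extend to any neighborhood of equal allocation.

\begin{thm}\label{t:gap}
Let $\alpha\in[0.003,1)$, and let $J\subset(1,\infty)$ be a nonempty open interval. There are a design with $m/k\in J$ and complete data $\bs n$ for which $\mathcal K_\alpha$ has a gap.
\end{thm}

The proof is in Appendix~\ref{a:negative}. The design of Proposition~\ref{p:example} provides a concrete case.

\begin{prop}\label{p:gapexample}
For $\bs n=(0,751,250,0)$, the set $\mathcal K_{0.05}$ contains $-1$ and $-987/1001$, but not $-988/1001$.
\end{prop}

A gap alone does not make the Li--Ding interval differ from $\mathcal I_\alpha$, because both are convex hulls. The two can differ when the algorithm draws a conclusion from an accepted table that is not possible.

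\begin{prop}\label{p:LD}
For $\bs n=(437,191,12,0)$ and $\alpha=0.05$, the Li--Ding upper limit is at least $-12/640$, whereas $U_\alpha\le-29/640$.
\end{prop}

The Li--Ding interval is still exact, since it contains $\mathcal I_\alpha$.

\section{Open Problems}\label{s:open}

First, we have not found the worst-case coverage of $\mathcal I_\alpha^\circ$ over all designs. At $\alpha=0.05$, our results place it between $0.90$ and $0.946$.

Second, Theorems~\ref{t:fail} and~\ref{t:gap} produce dense sets of ratios. They do not decide whether a prescribed ratio, such as exactly $3:1$, is safe. They also leave out the levels $\alpha<0.003$.

Finally, a ratio close to one still allows $m-k$ to be large. It would be useful to know the least difference $m-k$ at which a gap can occur for a given $n$, since binary search could be used below it.

\appendix

\section{Proofs of the Positive Results}\label{a:positive}

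\subsection{Proof of Theorem~\ref{t:monotone}}

Complementing all outcomes negates $T$ and $\tau$. Doing so and also exchanging the arms preserves $T$ and $\tau$, and it swaps $(m,n_{11})$ with $(k,n_{00})$. It therefore suffices to show that $\bar U_\alpha$ is nondecreasing in $n_{11}$ when $m\le2k$.

Let $i$ be a treated subject with $Y_i=0$, and obtain $\bs Y'$ by changing this outcome to $1$. The new estimate is $T'=T+1/m$. If $U_\alpha(\bs Y)\le T'$, there is nothing to prove. Otherwise, fix a possible accepted table $\bs w$ with $\tau(\bs w)=U_\alpha(\bs Y)>T'$. We will construct a table $\bs w'$, possible given $\bs Y'$, with the same effect and with a $p$-value at least as large. Primes refer to $(\bs w',\bs Y')$.

Let $\Sigma_0$ be the total score of the observed control group. By \eqref{e:score}, the inequality $\tau(\bs w)>T'$ says that
\begin{equation}\label{e:margin}
\Sigma_0>\mu+k.
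\end{equation}
We always set $w_i'(1)=1$, and we restore the effect by changing one unobserved entry.

Suppose first that some control $j$ has $w_j(1)=1$, and set $w'_j(1)=0$. Then $\mu'=\mu$, $\Sigma'_0=\Sigma_0-k$, and $|\Sigma'(S)-\Sigma(S)|\le k$ for every $S$. Hence $p'\ge p$.

From now on, every control has $w_j(1)=0$. Control scores are then $0$ or $m$, and $\Sigma_0=mn_{01}$. Some treated subject $j$ has $w_j(0)=0$, since otherwise all treated scores are at least $m$ and $\Sigma_0\le\mu$. Set $w'_j(0)=1$. Then
\[
\Sigma'(S)=\Sigma(S)+k\one\{i\in S\}+m\one\{j\in S\},\qquad\mu'=\mu+k,\qquad\Sigma_0'=\Sigma_0 .
\]
Put $t=2\mu-\Sigma_0$, so that $t<\mu-k$. By \eqref{e:margin},
\[
p=\P(\Sigma\ge\Sigma_0)+\P(\Sigma\le t),\qquad p'=\P(\Sigma'\ge\Sigma_0)+\P(\Sigma'\le t+2k).
\]
The first term does not decrease. To compare the second terms, call a $k$-set $S$ \emph{lost} if $\Sigma(S)\le t$ and $\Sigma'(S)>t+2k$, and \emph{gained} if $\Sigma(S)>t$ and $\Sigma'(S)\le t+2k$. We must show that there are at least as many gained sets as lost sets.

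No set is lost if $m\le k$. We therefore assume that $d=m-k$ satisfies $1\le d\le k$. Then every lost set contains $i$ and $j$ and satisfies
\begin{equation}\label{e:lost}
t-d<\Sigma(S)\le t .
\end{equation}
If some treated subject has type $(0,0)$, we take both $i$ and $j$ to be that subject. This is allowed because $\bar U_\alpha(\bs Y')$ depends only on the counts. Otherwise $i$ has type $(0,1)$ and $j$ has type $(1,0)$. Lemmas~\ref{l:case1} and~\ref{l:case2} below treat these two cases and complete the proof. \qed

\subsection{Counting Lost and Gained Sets}

Number the types $(0,0),(1,0),(0,1),(1,1)$ as $0,1,2,3$. Their scores are $0,k,m,n$. Let $\bs u=(u_0,\dots,u_3)$ count the types among the subjects other than $i$ and $j$. The \emph{profile} $\bs x$ of a set $S$ counts the types in $S\setminus\{i,j\}$. Write $\bs1_r$ for the coordinate vectors, and set
\[
\Sigma(\bs x)=kx_1+mx_2+nx_3,\qquad\omega(\bs x)=\prod_{r=0}^3\binom{u_r}{x_r},\qquad e_r=x_r-\frac{u_r}2,\qquad g_r=\frac{x_r+1}{u_r+1}.
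\]
Once $S\cap\{i,j\}$ is fixed, there are $\omega(\bs x)$ sets with profile $\bs x$. Adding $\bs 1_r$ to $\bs x$ multiplies $\omega$ by $(1-g_r)/g_r$, which is at least $1$ exactly when $e_r<0$. For $r\ne r'$, adding $\bs1_r+\bs1_{r'}$ does not decrease $\omega$ if $g_r+g_{r'}\le1$.

\begin{lem}\label{l:case1}
If $i=j$ has type $(0,0)$, then there are at least as many gained sets as lost sets.
\end{lem}

\begin{proof}
Here $\mu=\rho\Sigma(\bs u)$ and $1\le n_{01}\le\min(k,u_2)$. Every $k$-set that avoids $i$ and has score in $(t,t+2k]$ is gained.

\emph{Step 1: $u_3-u_0<d-1$.} Suppose not. Since $\sum_ru_r=n-1$, we have $u_1+u_2+2u_3+2\ge n+d=2m$. Also $u_2+u_3+1\ge n_{01}+d$. Therefore
\[
\Sigma(\bs u)+n=k(u_1+u_2+2u_3+2)+d(u_2+u_3+1)\ge m^2+k^2+dn_{01}.
\]
Multiplying by $k$ and using $k\ge n_{01}$ gives
\[
n(\mu+k)\ge n_{01}(m^2+k^2+kd)=nmn_{01}=n\Sigma_0,
\]
which contradicts \eqref{e:margin}.

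\emph{Step 2: a lost profile with $e_1,e_2\ge0$ has $g_0+g_3\le1$.} Put $\eta=e_0+\frac12$ and $\xi=e_3+\frac12$. The claim is equivalent to
\begin{equation}\label{e:star}
\eta(u_3+1)+\xi(u_0+1)\le0 .
\end{equation}
The profile has $k-1$ members, so $\sum_re_r=-(d+1)/2$, and thus $\xi+\eta\le-(d-1)/2$. From $0\le\Sigma(\bs x)\le t<\mu-k$ we get $\Sigma(\bs u)>n$. Hence
\[
ne_3\le\Sigma(\bs x)-\tfrac12\Sigma(\bs u)<(\rho-\tfrac12)\Sigma(\bs u)-k<-\tfrac n2,
\]
so $\xi<0$. This proves \eqref{e:star} if $\eta\le0$. Otherwise $0<\eta\le(u_0+1)/2$, and by Step 1 the left side of \eqref{e:star} is
\[
\eta(u_3-u_0)+(\xi+\eta)(u_0+1)\le(d-1)\Big(\eta-\frac{u_0+1}2\Big)\le0 .
\]

\emph{Step 3: the comparison.} For a lost profile $\bs x$, let $r=1$ if $u_1\ge1$ and $e_1<e_2$, and let $r=2$ otherwise. Then $u_r\ge1$, and $e_r\ge0$ implies $e_1,e_2\ge0$. Assign to $\bs x$ the two images
\[
\bs x^+=\bs x+\bs1_r,\qquad\bs x^-=\bs x-\bs1_r+\bs1_0+\bs1_3 .
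\]
We claim that $\omega(\bs x^+)+\omega(\bs x^-)\ge\omega(\bs x)$. If $e_r<0$, the first term suffices. If $e_r\ge0$, then $x_r\ge1$, and Step 2 gives
\[
\frac{\omega(\bs x^+)+\omega(\bs x^-)}{\omega(\bs x)}\ge\frac{u_r-x_r}{x_r+1}+\frac{x_r}{u_r-x_r+1}.
\]
The last fraction is at least $1$ if $e_r>0$. Both fractions are at least $\frac12$ if $e_r=0$. This proves the claim.

Both images have $k$ members. One raises the score by $k$ and the other by $m$. By \eqref{e:lost}, their scores lie in $(t+k-d,t+k]$ and $(t+k,t+m]$, respectively. Because $d\le k$, these are disjoint subintervals of $(t,t+2k]$. So the sets that avoid $i$ and have these profiles are gained.

It remains to check that two lost profiles cannot share an image. The score of an image reveals whether the increase was $k$ or $m$. The two moves that produce a given increase differ by $(1,-1,-1,1)$. Hence two lost profiles with a common image have the same value of $e_1-e_2$, and so the same $r$. They then use the same move, and are equal.
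\end{proof}

\begin{lem}\label{l:case2}
If no treated subject has type $(0,0)$, then there are at least as many gained sets as lost sets.
\end{lem}

\begin{proof}
Now $i$ has score $m$ and $j$ has score $k$, so $\mu=\rho\Sigma(\bs u)+k$. All subjects of type $0$ are controls, so $n_{01}=k-u_0\le u_2$. In $\bs w'$, all treated scores are at least $k$, and $u_3+2$ of them equal $k+m$. Their average is therefore at least $k+u_3+2$. Since $\Sigma_0>\mu'$, this average is less than the control average $m-mu_0/k$. Thus $k(u_3+2)+mu_0<kd$, which implies
\begin{equation}\label{e:case2}
u_0+u_3<d,\qquad du_2\ge d(k-u_0)>k(u_0+u_3+2).
\end{equation}

A lost set has a profile $\bs x$ with $k-2$ members, and its score is $\Sigma(\bs x)+n$. We assign to $\bs x$ three families of $k$-sets:
\begin{center}
\begin{tabular}{cccc}
 & profile & intersection with $\{i,j\}$ & score lies in\\ \hline
(i) & $\bs x+\bs1_2$ & $\{i\}$ & $(t,t+d]$\\
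(ii) & $\bs x+\bs1_2+\bs1_3$ & $\varnothing$ & $(t+k,t+m]$\\
(iii) & $\bs x-\bs1_0+2\cdot\bs1_1+\bs1_2$ & $\varnothing$ & $(t+k-d,t+k]$
\end{tabular}
\end{center}
All of these sets are gained, because $d\le k$. The last two columns show that no set is assigned twice. It suffices to show that one of the three families has at least $\omega(\bs x)$ members.

Family (i) does if $e_2<0$. Suppose that $e_2\ge0$, and write $g=g_2\in(\frac12,1]$. Since $\sum_re_r=-1-d/2$, the first inequality in \eqref{e:case2} gives
\[
e_1\le-1-\frac d2+\frac{u_0+u_3}2\le-1,\qquad\text{so}\qquad\binom{u_1}{x_1+2}\ge\binom{u_1}{x_1}.
\]
Therefore family (ii) is large enough if $x_3+1\le(1-g)(u_3+1)$, and family (iii) is large enough if $x_0\ge g(u_0+1)$.

Suppose that both conditions fail. Let $\Lambda(\bs x)=\Sigma(\bs x)-k\sum_rx_r=dx_2+mx_3-kx_0$. Then $\Lambda(\bs x)>F(g)$, where
\[
F(g)=d\big(g(u_2+1)-1\big)+m\big((1-g)(u_3+1)-1\big)-kg(u_0+1).
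\]
On the other hand, $\Sigma(\bs x)+n\le t<\rho\Sigma(\bs u)$ rearranges to $\Lambda(\bs x)<F_0$, where $F_0=\rho\Lambda(\bs u)-d-2\rho k$. Direct calculation gives
\[
F(\tfrac12)-F_0=(\tfrac12-\rho)\big(\Lambda(\bs u)-2k\big),\qquad
F(1)-F_0=(1-\rho)\big(du_2-k(u_0+u_3+2)\big).
\]
Both are positive by \eqref{e:case2}. Since $F$ is affine, $F(g)>F_0$, a contradiction.
\end{proof}

\subsection{Proofs of Corollary~\ref{c:exact} and Proposition~\ref{p:2alpha}}

\begin{proof}[Proof of Corollary~\ref{c:exact}]
Both $n_{11}$ and $n_{00}$ weakly increase as we pass from $\bs Y^{(-)}$ to $\bs Y$ to $\bs Y^{(+)}$. By Theorem~\ref{t:monotone}, $\mathcal I_\alpha^\circ$ contains the complete-data interval $\mathcal I_\alpha$. The latter covers $\tau(\bs y)$ whenever $p(\bs y)\ge\alpha$, which has probability at least $1-\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:2alpha}]
Let $T$ and $T^+$ be the estimates from $\bs Y$ and $\bs Y^{(+)}$, and suppose that $\tau(\bs y)>\bar U_\alpha(\bs Y^{(+)})$. Form $\bs w$ from $\bs y$ by replacing each $y_i(Z_i)$ with $Y_i^{(+)}$. This table is possible given $\bs Y^{(+)}$, and $\tau(\bs w)\ge\tau(\bs y)$. So it is rejected by $\bs Y^{(+)}$, and $\tau(\bs w)>T^+$. For every assignment, $T(\bs w,\tilde{\bs Z})-T(\bs y,\tilde{\bs Z})\le T^+-T$. Hence, with probabilities over $\tilde{\bs Z}$,
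\[
\P\big(T(\bs y,\tilde{\bs Z})\le T\big)\le\P\big(T(\bs w,\tilde{\bs Z})\le T^+\big)<\alpha .
\]
The left side is a valid one-sided $p$-value, so this happens with probability at most $\alpha$. The lower limit is symmetric.
\end{proof}

\section{Proofs of Theorems~\ref{t:fail} and~\ref{t:gap}}\label{a:negative}

\subsection{Preliminary Results}

Write $q=1-\rho$ and $\eps=1-2\rho$, so that $\kappa=\rho/q$. Let $\hat p(\bs v,H_0)$ be the probability in \eqref{e:H} when the subjects become controls independently with probability $\rho$. Subjects of type $(0,1)$ do not contribute to $H$, so $\hat p$ depends on neither $v_{01}$ nor $n$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and define $z$ by $2\Phi(-z)=\alpha$. Our assumption on $\alpha$ gives $0<z<3$. Fix a transcendental number $\rho_*\in(0,\frac12)$. Implied constants may depend on $\rho_*$ and $\alpha$.

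We use three standard tools. The first is the Berry--Esseen theorem: a sum of independent, uniformly bounded variables with variance $V$ is within $O(V^{-1/2})$ of the matching normal law in Kolmogorov distance \cite[Chapter V]{Petrov}. The second is the local Edgeworth expansion \cite[Chapter VII]{Petrov}, which for the binomial law also follows from Stirling's formula. If $B$ is binomial with success probability $\rho$ and variance $\varsigma^2$, and $u=(x-\E B)/\varsigma$, then
\begin{equation}\label{e:local}
\P(B=x)=\frac{\varphi(u)}{\varsigma}\Big(1+\frac{\eps(u^3-3u)}{6\varsigma}+\frac{P_\rho(u)}{\varsigma^2}\Big)+O(\varsigma^{-4}).
\end{equation}
Here $P_\rho$ is a polynomial with coefficients continuous in $\rho$, and the error is uniform over $x\in\mathbb Z$ and $\rho$ near $\rho_*$. The third is the Efron--Stein inequality \cite{ES}. If $Q$ is a function of the independent assignments, and switching one assignment changes $Q$ by $0$ or $\pm1$, then
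\begin{equation}\label{e:ES}
\var Q\le\rho q\sum_i\P(\text{switching subject $i$ changes $Q$}).
\end{equation}

The first lemma places the $p$-value of one table just above $\alpha$. The second shows that its competitors fall below $\alpha$.

\begin{lem}\label{l:tune}
There is a sequence of positive integers $c,\lambda,\ell$ and rational numbers $\rho$, with $c\to\infty$ and $\rho\to\rho_*$, having the following properties. Put
\[
\sigma^2=c\rho q,\qquad f=2(\lambda-\rho c),\qquad W=(\lambda-\ell,\lambda+\ell),\qquad p_0=\P\big(\Bin(c,\rho)\notin W\big).
\]
Then $f>0$, $f\to0$, $\ell=z\sigma+O(1)$, and $0<p_0-\alpha=o(1/c)$.
\end{lem}

\begin{lem}\label{l:reject}
Far enough along this sequence, $\hat p(\bs v,H_0)<\alpha$ for every $\bs v$ in each of the following cases.
\begin{enumerate}
\item[(a)] $H_0=\lambda-\ell$ and $s=c-1$.
\item[(b)] $\rho_*<\frac13$, $H_0=\lambda-\ell+\kappa$, $s=c$, and $a\ge1$.
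\item[(c)] $\rho_*<\frac13$, $H_0=\lambda-\ell+\kappa$, $s>c$, and $a=1$.
\item[(d)] $H_0=\lambda+\ell$ and $s=c$.
\end{enumerate}
\end{lem}

\subsection{Proofs of the Theorems}

We assume the two lemmas for now. Choose $\rho_*$ with $(1-\rho_*)/\rho_*\in J$. Fix a term of the sequence far enough out that Lemma~\ref{l:reject} holds, $q/\rho\in J$, and $2\le\ell<\lambda$. Then let $n\to\infty$ through the integers for which $k=\rho n$ is an integer.

For fixed $(v_{00},v_{11},v_{10})$ and $H_0$, the probability \eqref{e:H} converges to $\hat p(\bs v,H_0)$. Under complete randomization $\var H\le s$, so Chebyshev's inequality rejects all tables with $s$ above some constant, uniformly in $n$ and in $0\le H_0\le c+1$. Only finitely many tables remain. Hence, for large $n$, Lemma~\ref{l:reject} holds for the actual $p$-values. Let $\bs y$ have $c$ subjects of type $(0,0)$ and $n-c$ of type $(0,1)$.

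\begin{proof}[Proof of Theorem~\ref{t:gap}]
Take $n_{11}=0$ and $n_{00}=\lambda-\ell$. The count vector of $\bs y$ is possible and has $s=c$. Its $p$-value tends to $p_0$, so it is accepted for large $n$. By case (a), every table with $s=c-1$ is rejected. Finally, take the table with $a=0$ and with $s$ the integer nearest to $(\lambda-\ell)/\rho$. It is possible and has $s<c-1$. Its $p$-value is $1$, because $H$ is an integer and $H_0$ is the integer nearest to $\rho s$. So $\mathcal K_\alpha$ has a gap.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fail}]
Here $\rho_*<\frac13$. Under $\bs y$, all treated outcomes are $0$. Thus $\bs Y^{(-)}=\bs Y$, while $\bs Y^{(+)}$ has $n_{11}=1$.

Suppose that $n_{00}\le\lambda-\ell$. For the data $\bs Y^{(+)}$ we have $H_0\le\lambda-\ell+\kappa<\rho c$, and every possible table has $a\ge1$. If $U_\alpha(\bs Y^{(+)})\ge\tau(\bs y)$, then Lemma~\ref{l:LD} gives a possible accepted table with $s=c$, or one with $s>c$ and $a=1$. Moving $H_0$ away from $\rho s$ cannot raise a $p$-value, so this contradicts case (b) or (c). Hence $\bar U_\alpha(\bs Y^{(+)})<\tau(\bs y)$.

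Suppose that $n_{00}\ge\lambda+\ell$, so that $H_0>\rho c$ for the data $\bs Y^{(-)}$. For large $n$ we have $k>c$, so any table with $s<c$ has a control with $w_j(1)=0$. If a possible table with $s\le c$ were accepted, repeated use of Lemma~\ref{l:LD} would give an accepted table with $s=c$. This contradicts case (d). Hence $\bar L_\alpha(\bs Y^{(-)})>\tau(\bs y)$.

So $\mathcal I^\circ_\alpha$ misses $\tau(\bs y)$ whenever $n_{00}\notin W$. The probability of this event tends to $p_0>\alpha$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:tune}}

First take $\rho=\lambda/c$, so that $\sigma^2=\lambda-\lambda^2/c$. Define $\delta$ by $\sigma^2=(\ell-\frac12)^2/z^2+\delta$. Suppose that $\ell\to\infty$, $\rho\to\rho_*$, and $\delta$ stays bounded. Sum \eqref{e:local} over the integers of $W$. The cubic term cancels by symmetry, and the midpoint rule gives
\[
p_0=2\Phi\Big(-\frac{\ell-\frac12}\sigma\Big)+\frac{K+o(1)}{\sigma^2}
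=\alpha+\frac{z\varphi(z)\delta+K+o(1)}{\sigma^2},
\]
where $K$ depends only on $\rho_*$ and $z$.

We claim that $\delta$ can be placed in any given open interval, for all large $\ell$. The choice $c=\lfloor(\ell-\frac12)^2/(z^2\rho_*(1-\rho_*))\rfloor$ and $\lambda=\lfloor\rho_*c\rfloor$ keeps $\delta$ bounded. Adding fixed integers $(i,j)$ to $(\lambda,c)$ changes $\delta$ by $(1-2\rho_*)i+\rho_*^2j+o(1)$. These limiting shifts are dense in $\mathbb R$, because $\rho_*$ is transcendental. By compactness, a finite list of shifts suffices, which proves the claim.

For any $\eta>0$ and all large $\ell$, we can therefore arrange that $0<\sigma^2(p_0-\alpha)<\eta$. Let $\eta\to0$ along a diagonal sequence. Finally, replace each $\rho$ by a slightly smaller rational number. Since $p_0$ is continuous in $\rho$, this makes $f$ positive and preserves the other properties. \qed

\subsection{Proof of Lemma~\ref{l:reject}}

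\emph{Step 1: case (c).} Write $s=c+i$ with $i\ge1$. Since $\var H$ is of order $s$ and at most $\rho qs$, the Berry--Esseen theorem gives
\[
\hat p\le2\Phi\Big(-\frac{\ell-1+\rho i}{\sqrt{\rho q(c+i)}}\Big)+O(\sigma^{-1}).
\]
The fraction increases with $i$. For fixed $i$ and large $c$ it equals $z+(\rho i+O(1))/\sigma$, with a constant independent of $i$. So there is a constant $i_0$ such that $\hat p<\alpha$ for all $i\ge i_0$ and all large $c$.

Let $i<i_0$. The lower tail is $\{N\le\lambda-\ell\}$, and the upper tail is $\{N+\kappa X\ge\lambda+\ell-f-\kappa+2\rho i\}$. We have $X\le1$, $2\kappa+f<1$, and $2\rho>\kappa+f$. Therefore
\[
\hat p\le\P(N\notin W)-\P(N=\lambda+\ell,\ X=0).
\]
Here $N\sim\Bin(c+i-1,\rho)$. By \eqref{e:local}, the first term is $p_0+O(1/c)$, and the second is of order $1/\sigma$. This proves (c).

\medskip
\emph{Step 2: tables far from $\bs y$.} In the other cases, write $H=C+R$. Here $C\sim\Bin(v_{00},\rho)$ counts the controls of type $(0,0)$, and $R=C'+\kappa X$, where $C'$ counts the controls of type $(1,0)$. The variables $C$ and $R$ are independent. Put
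\[
\nu=c-v_{00}=v_{11}+2v_{10}+(c-s).
\]
Then $\E R=\rho\nu-\rho(c-s)$, and for some constant $\beta>0$,
\begin{equation}\label{e:varR}
\var R=\rho q\big(\kappa^2v_{11}+(1-\kappa)^2v_{10}\big)\le(\rho q-\beta)\nu .
\end{equation}
Thus $\var H$ is of order $c$ and at most $\sigma^2-\beta\nu$. Also $|H_0-\rho s|=z\sigma+O(1)$. If $\nu>c^{2/3}$, the normal approximation to $\hat p$ is below $\alpha$ by at least a constant multiple of $c^{-1/3}$, while its error is $O(c^{-1/2})$. We may therefore assume that $\nu\le c^{2/3}$.

\medskip
\emph{Step 3: a second-order expansion.} Let $Q$ be an integer-valued variable, independent of $C$, with $|Q-R|\le1$. Put $\Delta=\E Q-\rho\nu=O(1)$ and $\vartheta=\eps(z^2/3-1)$. We claim that, uniformly,
\begin{equation}\label{e:second}
\P(C+Q\notin W)=p_0+\frac{z\varphi(z)}{\sigma^2}\big(D+o(1+\nu)\big),\qquad
D=\var Q-\rho q\nu+\Delta^2+\vartheta\Delta .
\end{equation}
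Let $g(i)=\P(C+i\notin W)$. The left side is $\E g(Q)$, while $p_0=\E g(\Bin(\nu,\rho))$. Write $\sigma_1^2=\var C\sim\sigma^2$, $z_1=\ell/\sigma_1\to z$, and $w=i-\rho\nu$. By \eqref{e:local} and Taylor's theorem,
\begin{align*}
g(i+1)-g(i)&=\P(C=\lambda+\ell-i-1)-\P(C=\lambda-\ell-i)\\
&=\frac{z_1\varphi(z_1)}{\sigma_1^2}\,(2w+1+\vartheta_1)+O\Big(\frac{1+w^2}{\sigma^3}\Big),
\end{align*}
where $\vartheta_1=\eps(z_1^2/3-1)-f=\vartheta+o(1)$. Summing from the integer nearest to $\rho\nu$ gives
\[
g(i)=\text{const}+\frac{z_1\varphi(z_1)}{\sigma_1^2}\,(w^2+\vartheta_1w)+O\Big(\frac{1+|w|^3}{\sigma^3}\Big).
\]
Both $Q-\rho\nu$ and $\Bin(\nu,\rho)-\rho\nu$ lie within $O(1)$ of a centered sum of at most $\nu$ independent bounded variables. Their third absolute moments are therefore $O((1+\nu)^{3/2})=o((1+\nu)\sigma)$. Taking expectations proves \eqref{e:second}.

By \eqref{e:varR}, $D\le-\beta\nu+O(1+\sqrt\nu)$. So $\P(C+Q\notin W)\le p_0+O(1/c)$ always. Moreover, this probability is less than $\alpha$ once $\nu$ exceeds some constant $\nu_0$.

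\medskip
\emph{Step 4: case (d).} The two tails are $\{H\ge\lambda+\ell\}$ and $\{H\le\lambda-\ell-f\}$, and $f>0$. With $Q=\lfloor R\rfloor$,
\[
\hat p\le\P(C+Q\notin W)-\P(C+Q=\lambda-\ell).
\]
Since $|Q-\rho\nu|\le\sigma$ with probability tending to $1$, the last term is of order $1/\sigma$. Step 3 now proves (d).

\medskip
\emph{Step 5: reduction of cases (a) and (b).} The two tails are $\{H\le\lambda-\ell+\gamma_1\}$ and $\{H\ge\lambda+\ell-\gamma_2-f\}$, where
\[
(\gamma_1,\gamma_2)=(0,2\rho)\ \text{ in case (a)},\qquad(\gamma_1,\gamma_2)=(\kappa,\kappa)\ \text{ in case (b)}.
\]
In both cases $\gamma_1+\gamma_2+f<1$. This is where the thresholds $m/k>1$ and $m/k>2$ enter. Define
\[
Q=C'+\lceil\kappa X-\gamma_1\rceil,\qquad e(X)=Q-R=\lceil\kappa X-\gamma_1\rceil-\kappa X\in[-\gamma_1,1-\gamma_1).
\]
The lower tail is $\{C+Q\le\lambda-\ell\}$. The upper tail is $\{C+Q\ge\lambda+\ell+e(X)-\gamma_2-f\}$, and $|e(X)-\gamma_2-f|<1$. Hence
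\begin{equation}\label{e:exact}
\hat p=\P(C+Q\notin W)-\P\big(C+Q=\lambda+\ell,\ e(X)>\gamma_2+f\big).
\end{equation}

By Step 3, only the finitely many pairs $(v_{11},v_{10})$ with $\nu\le\nu_0$ remain. Fix one. The limit of $\kappa$ is irrational, so the integers $\lceil\kappa x-\gamma_1\rceil$ for $0\le x\le a$ are eventually constant along the sequence. From now on we evaluate $e$, $\Delta$, $D$, and the other parameters at $\rho=\rho_*$.

If $e(x)>\gamma_2$ for some $0\le x\le a$, the last term of \eqref{e:exact} is of order $1/\sigma$, and $\hat p<\alpha$. So we may assume that
\begin{equation}\label{e:res}
e(x)\le\gamma_2\qquad(0\le x\le a).
\end{equation}
Since $p_0-\alpha=o(1/c)$, it now suffices by \eqref{e:second} to show that $D<0$. Switching one subject changes $Q$ by $0$ or $\pm1$, so \eqref{e:ES} applies. Note that $X\sim\Bin(a,q)$.

\medskip
\emph{Step 6: $D<0$ in case (a).} Here $\var Q\le a\rho q\le(\nu-1)\rho q$, so
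\[
D\le-\rho q+\Delta^2+\vartheta\Delta,\qquad\Delta=\E e(X)-\rho .
\]
We claim that $-\rho\le\Delta\le\rho\kappa$. The lower bound holds because $e\ge0$, with equality if $a=0$. If $a\ge1$, condition on all but one of the $a$ assignments. Then $X$ equals some $x$ with probability $\rho$, and $x+1$ with probability $q$. The difference $e(x+1)-e(x)$ is $1-\kappa$ or $-\kappa$. By \eqref{e:res}, the conditional mean of $e(X)$ is at most $2\rho-\rho(1-\kappa)$ or $2\rho-q\kappa$, respectively. Both are at most $\rho+\rho\kappa$, which proves the claim.

Our bound on $D$ is convex in $\Delta$. Its values at the two endpoints are
\[
-\rho\eps z^2/3\qquad\text{and}\qquad\rho\eps\big(\kappa z^2/3-(1+\kappa)^2\big).
\]
Both are negative, since $0<z<3$.

\medskip
\emph{Step 7: $D<0$ in case (b).} If $a=1$, then $Q=C'$. So $\var Q=(\nu-1)\rho q$ and $\Delta=-\rho$, which gives $D=-\rho\eps z^2/3<0$.

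Let $a\ge2$. Since $\kappa$ is irrational, \eqref{e:res} is strict. Induction on $i$ then shows that $e(2i)=i(1-2\kappa)<\kappa$ whenever $2i\le a$. Indeed, adding $1-2\kappa$ to a number in $[0,\kappa)$ keeps it in $[-\kappa,1-\kappa)$. It follows that $e(2i+1)=e(2i)-\kappa$, and hence that $Q=C'+\lfloor X/2\rfloor$. Taking $i=\lfloor a/2\rfloor$, the inequality $i(1-2\kappa)<\kappa$ becomes
\begin{equation}\label{e:rhorange}
0<1-3\rho<\frac1{3\lfloor a/2\rfloor+1}.
\end{equation}
In particular $\frac14<\rho<\frac13$, $\eps<\frac12$, and $-\eps<\vartheta<1$.

Switching a subject of type $(1,1)$ changes $Q$ only if an odd number of the other $a-1$ subjects are treated. This has probability $(1-(-\eps)^{a-1})/2\le q$. So $\var Q\le\rho q(qv_{11}+v_{10})$, and
\[
D\le-a\rho^2q+\Delta^2+\vartheta\Delta,\qquad
\Delta=\E\lfloor X/2\rfloor-\rho a=\frac{a(1-3\rho)}2-\frac{1-(-\eps)^a}4 .
\]

Suppose that $\Delta\le0$. If $a=2$, then $\Delta+2\rho^2=(1-3\rho)q>0$. If $a\ge3$, then $\Delta\ge\frac32(1-3\rho)-\frac9{32}$ and $3\rho^2\ge\frac13-\frac23(1-3\rho)$, so $\Delta+3\rho^2>0$. In both cases $|\Delta|<a\rho^2$ and $|\Delta|<\rho$. Since $\rho+\eps=q$,
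\[
\Delta^2+\vartheta\Delta\le|\Delta|(|\Delta|+\eps)<a\rho^2q,
\]
and $D<0$.

Suppose that $\Delta>0$. If $a=2$, then $\Delta=1-4\rho+\rho^2<\frac1{16}$. If $a\ge3$, then \eqref{e:rhorange} gives $\Delta<\frac38-\frac14$ for odd $a$ and $\Delta<\frac13-\frac{15}{64}$ for even $a$, so $\Delta<\frac18$. Since $\rho^2q>\frac3{64}$, in both cases $D<-\frac{3a}{64}+\Delta^2+\Delta<0$. \qed

\section{Verification of the Examples}\label{a:examples}

The probabilities evaluated below are short sums of hypergeometric terms. Values given with an equality sign are rounded to the digits shown. We write
\[
G(b,r)=\P(N\ge r)=\sum_{i\ge r}\binom bi\binom{n-b}{k-i}\Big/\binom nk,
\]
which is nondecreasing in $b$.

\subsection{Proofs of Propositions~\ref{p:example} and~\ref{p:gapexample}}

Here $n=1001$, $k=250$, and $\kappa<\frac13$. We use the following values.
\begin{center}
\begin{tabular}{c|ccccccccc}
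$(b,r)$ & $(16,8)$ & $(14,7)$ & $(13,7)$ & $(11,6)$ & $(9,5)$ & $(8,5)$ & $(6,4)$ & $(5,4)$ & $(3,3)$\\ \hline
$G(b,r)$ & .0260 & .0370 & .0234 & .0334 & .0480 & .0267 & .0370 & .0153 & .0155
\end{tabular}
\end{center}
Also, $\P(N=0)$ equals $.0232$, $.0174$, and $.0130$ for $b=13$, $14$, and $15$.

\begin{proof}[Proof of Proposition~\ref{p:example}]
The true table has $s=14$. The event that $n_{00}=0$ or $n_{00}\ge7$ has probability $.0544$. We show that $\mathcal I_\alpha^\circ$ misses $\tau(\bs y)$ on this event.

Suppose that $n_{00}\ge7$, and consider the data $\bs Y^{(-)}=\bs Y$. Then $H_0\ge7>28\rho$. For any table with $s\le14$, the lower tail is empty, and $p\le G(14-a,7-\lfloor a/3\rfloor)<.038$. Hence $\bar L_\alpha(\bs Y^{(-)})>\tau(\bs y)$.

Suppose that $n_{00}=0$, and consider the data $\bs Y^{(+)}$, for which $H_0=\kappa$. Possible tables have $a\ge1$ and $v_{10}\le1$. By Lemma~\ref{l:LD}, it suffices to reject those with $s=14$ and those with $s\ge15$ and $a=1$. For these tables,
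\[
p=\P(N=0,\ X\le1)+\P\big(N+\kappa(X+1)\ge2\rho s\big).
\]
Six of them are evaluated directly.
\begin{center}
\begin{tabular}{c|c|c}
$(v_{00},v_{11},v_{10})$ & upper tail & $p$\\ \hline
$(13,1,0)$, \ $(12,0,1)$ & $N\ge7$ & $.0466$, \ $.0466$\\
$(12,2,0)$, \ $(11,1,1)$ & $N\ge7$, or $N=6$ and $X=2$ & $.0498$, \ $.0364$\\
$(14,1,0)$, \ $(13,0,1)$ & $N\ge8$, or $N=7$ and $X=1$ & $.0477$, \ $.0407$
\end{tabular}
\end{center}

Let $s=14$ and $a\ge3$. The lower tail requires $14-a$ specified subjects to be treated, and at least $a-1$ of the $a$ subjects with $w_i(1)=1$ to be controls. The upper tail requires $N\ge7-\lfloor(a+1)/3\rfloor$. Thus
\[
p\le a(.254)^{a-1}(.751)^{14-a}+G\big(14-a,\ 7-\lfloor(a+1)/3\rfloor\big).
\]
This bound decreases in $a$ while the floor is constant. At $a=3,5,8,11,14$ it is less than $.042$, $.0497$, $.038$, $.016$, $.001$, respectively.

It remains to treat $a=1$ and $b\ge15$. The upper tail requires $N\ge2\rho(b+1)-2\kappa$. For $15\le b\le23$ this forces $N\ge\lceil b/2\rceil$. The largest of these nine probabilities is $G(16,8)$, so $p<.04$. For $b\ge24$ it forces $N\ge.49b$. Hoeffding's relative entropy bound holds for sampling without replacement \cite[Theorems 1 and 4]{Hoe}, and the relative entropy of $.49$ with respect to $\rho<\frac14$ exceeds $.133$. Therefore $p\le(.751)^b+\exp(-.133b)<.043$. Hence $\bar U_\alpha(\bs Y^{(+)})<\tau(\bs y)$.
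\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:gapexample}]
Now $H_0=0$, and possible tables have $v_{10}=0$. The table with $s=0$ has $p=1$, and the table with $s=14$ and $a=0$ has $p=.0544$. Let $s=13$. If $a=0$, then $p=.0466$. If $a\ge1$, then
\[
p\le(.254)^a(.751)^{13-a}+G\big(13-a,\ 7-\lfloor(a+1)/3\rfloor\big)<.009+.034<.05.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{p:LD}}

Here $n=640$, $m=628$, $k=12$, and $T<-.3$. Write $a=437+h$. Possible tables have $0\le h\le12$, and $n\tau=b+h-203$. Under a fresh assignment, let $A$ count the controls with $w_i(1)=1$, so that $\Sigma=12A+628(12-N)$. For any table with $\tau>T$, equation \eqref{e:score} gives
\[
p=\P(\Sigma\ge7536+12h)+\P(\Sigma\le t),\qquad t=7732.65-23.55\,b-11.55\,h,
\]
where the coefficients of $t$ are exact. For $h\ge0$, the first event requires $N=0$.

Put $F(b)=\P(N=0)+\P(N\ge7)$. Then
\[
F(163)=.043,\qquad F(191)=.0497,\qquad F(192)=.0504,\qquad F(195)<.053 .
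\]
Moreover, $F(b)-F(b-1)=\big(7\,\P(N=7)-\P(N=1)\big)/b$, and $\P(N=7)/\P(N=1)$ increases with $b$. So $F$ first decreases and then increases. For $192\le b\le195$ we have $\P(N=7)>.028$.

Consider $\bs v=(437,0,11,192)$, which is not possible. It has $h=0$ and $t=3211.05$. For this table $N=0$ implies $\Sigma\ge7536$, and $N\ge7$ implies $\Sigma\le5\cdot640<t$. So $p\ge F(192)>.05$. The Li--Ding algorithm therefore keeps the possible count vector $(437,0,12,191)$, whose effect is $-12/640$.

We now reject every possible table with $n\tau\ge-28$. By Lemma~\ref{l:LD}, we may assume that $b+h=175$, or that $h=0$ and $b>175$. There are four cases.

\begin{enumerate}
\item \emph{$b\le191$.} Then $b\ge163$ and $t\le3755.4<6\cdot628$. So $\Sigma\le t$ requires $N\ge7$, and $p\le\max(F(163),F(191))<.05$.

\item \emph{$b=192$.} Since $v_{00}\le n_{10}+n_{00}=191$, we have $v_{10}\ge1$. Assignments with $N=7$ and $A\ge6$ have $\Sigma\ge3212>t$. Given $N=7$, the control group consists of independent uniform samples of $7$ subjects with $w_i(0)=0$ and $5$ subjects with $w_i(0)=1$. We get $A\ge6$ if the first sample contains a subject of type $(1,0)$ and the second consists of type $(1,1)$. Recall that $v_{11}=437-v_{10}$. This event has probability at least $\frac7{192}(\frac{401}{444})^5>.02$ if $v_{10}\le32$, and at least $(1-(\frac56)^7)(\frac{241}{444})^5>.02$ otherwise. Thus $p\le F(192)-(.02)(.028)<.05$.

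\item \emph{$193\le b\le195$.} Assignments with $N=7$ and $A\ge4$ have $\Sigma\ge3188>t$. Since $v_{11}\ge242$, each successive member of the second sample has type $(1,1)$ with conditional probability above $\frac12$. So $\P(A\ge4\mid N=7)\ge\frac3{16}$, and $p<.053-\frac3{16}(.028)<.05$.

\item \emph{$b\ge196$.} The event $\Sigma\le t$ requires $N\ge12-t/628$. This forces $N\ge8,9,10,11,12$ once $b$ reaches $196$, $222$, $249$, $276$, $302$, respectively, and it is impossible for $b\ge329$. Each of $G(221,8)$, $G(248,9)$, $G(275,10)$, $G(301,11)$, and $G(328,12)$ is below $.03$, and $\P(N=0)<.014$. So $p<.05$.
\end{enumerate}
Hence $U_\alpha\le-29/640$. \qed

\end{document}
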